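# The Price of Avoiding Variance Penalization in Semi-Parametric Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy learning with continuous actions when the value is linear in $p$ known features, with coefficients that depend arbitrarily on the context. Penalizing the variance gives regret of order $\sqrt{C\log|\Pi|/n}$, where $C$ controls the efficient variance of the optimal policy, but it can make the optimization intractable. We determine what is achievable by solving only the unpenalized problem, repeatedly and with arbitrary weights. If the first stage outcome model has error $h$, the minimax regret is of order $\min\{h,\sqrt h\,(Cp\log|\Pi|/n)^{1/4}\}$. Thus the first stage affects the leading rate even when the logging policy is known. For a fixed logging distribution we find the exact asymptotic constants with and without this computational restriction. They always agree only when the feature vectors are affinely independent, as with discrete treatments. If one-way functions exist, a polynomial gap holds against all polynomial-time learners.

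## 1 Introduction

We study off-policy optimization in the model of Demirer, Syrgkanis, Lewis and Chernozhukov [4]. The data are $n$ independent copies of $x=(y,a,z)$, consisting of an outcome, an action and a context, and

$$\mathbb E[y\mid a,z]=V(a,z)=\langle\theta_0(z),\phi(a,z)\rangle. \tag{1}$$

The features $\phi(a,z)\in\mathbb R^p$ are known and the function $\theta_0$ is not. The aim is to compete with the best value $V(\pi)=\mathbb E[V(\pi(z),z)]$ in a policy class $\Pi$.

The doubly robust estimate of $V(\pi)$ is linear in $\phi_\pi(z):=\phi(\pi(z),z)$. Empirical risk minimization (ERM) therefore takes the form

$$\max_{\pi\in\Pi}\ \sum_j\langle w_j,\phi_\pi(z_j)\rangle. \tag{2}$$

The algorithm of [4] solves (2) twice, the second time under a linear constraint. It avoids a variance penalty because such a penalty can destroy the tractability of (2). Its regret bound involves the largest variance of a difference between two near-optimal policies. For binary treatments, [4] shows that the variance of the optimal policy alone is enough.

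We ask whether some use of (2) achieves the same for continuous actions, and if not, how much is lost.

**Main contributions.** Let $C$ bound the coverage coefficient of the optimal policy, so that its efficient variance is at most $1+C$. Let $h$ be the error of the first stage outcome model.

1. The minimax regret of learners that access $\Pi$ through (2) is, up to universal constants,
$$\min\Big\{h,\ \sqrt h\,\Big(\frac{Cp\log|\Pi|}{n}\Big)^{1/4}\Big\}.$$
It is attained with $n$ calls. The lower bound allows $|\Pi|^{1/3}$ adaptive calls, linear constraints, and randomized output policies outside $\Pi$ (Theorem 3). Penalization gives $\sqrt{C\log|\Pi|/n}$, with no dependence on $h$ or $p$.

2. For a fixed logging distribution both rates are $\sqrt{\log|\Pi|/n}$, and we compute both constants exactly (Theorem 5). An unrestricted learner pays for the variance of the optimal policy's features. A learner limited to (2) pays for the largest such variance among action distributions with the same mean features.

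3. Assuming one-way functions, there is an explicit class for which (2) is easy and regret close to $n^{-1/2}$ is statistically attainable, yet every polynomial-time learner has regret at least of order $n^{-1/4}$ (Theorem 7).

**Related Literature.** Regret bounds in terms of the efficient variance originate with Athey and Wager [1], and [4] extends them to model (1). Variance or moment penalties, also called pessimism, give guarantees that depend only on the comparator [7, 13, 17, 20]. Duchi and Namkoong [5] give a convex surrogate for convex problems. Minimax rates under single-policy coverage, with no computational restriction, appear in [13, 15, 18].

The closest works are those of Wang, Krishnamurthy and Slivkins [21] and Gabbianelli, Neu and Papini [8]. They implement pessimism with one call to a cost-sensitive classification oracle, and [21] treats continuous actions by discretization and smoothing. Their oracle accepts an arbitrary cost for each action. We show that their conclusion fails when costs must be linear in the features of the value model, and we find the optimal guarantee in that case.

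Oracle lower bounds in online learning were proved by Hazan and Koren [11]. Our gap also resembles the one between fast and slow rates in sparse regression [22].

Several ingredients are borrowed. Shrinking doubly robust weights is studied in [19]. The convex body in our main lower bound comes from the theory of random polytopes [9]. We use a leave-one-out argument in the style of Efron [6] and a conditioning argument of Csiszár [2]. Cryptographic separations in sample complexity go back to [3].

## 2 Off-Policy Optimization with an ERM Oracle

The action space $\mathcal A$ is a compact metric space and $\phi$ is continuous in $a$. We assume that $|y|\le1$, that $|V(a,z)|\le 1$ for all $(a,z)$, and that $\Sigma_0(z)=\mathbb E[\phi(a,z)\phi(a,z)^T\mid z]$ is invertible. The class $\Pi$ is a list of at most $M$ deterministic policies, and $L=\log M$. For a distribution $\rho$ on $\Pi$ we write $\phi_\rho=\mathbb E_{\pi\sim\rho}\phi_\pi$. Empirical averages are denoted by $\mathbb E_n$.

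The first stage estimate $\hat\theta$ is trained on separate data and treated as fixed. Put $\hat V=\langle\hat\theta,\phi\rangle$. We say that the first stage has error at most $h\le 1$ if $|\hat V|\le1$ and

$$\mathbb E[e(z)^2]\le h^2,\qquad e(z)=\sup_a|\hat V(a,z)-V(a,z)|.$$

Define the leverage of an action and the coverage coefficient of a policy by

$$\ell(a,z)=\phi(a,z)^T\Sigma_0(z)^{-1}\phi(a,z),\qquad C(\pi)=\mathbb E[\ell(\pi(z),z)].$$

At the true nuisance functions, the doubly robust score of [4] has variance at most $1+C(\pi)$. If the noise has constant variance $\sigma_y^2$, this variance equals $\operatorname{Var}V(\pi(z),z)+\sigma_y^2C(\pi)$, which is the semi-parametric efficiency bound.

An *ERM query* is a finite list of pairs $(z_j,w_j)$. The oracle returns the first policy in $\Pi$ that solves (2), as a function on the whole context space.

A *query of order $b$* specifies $b$ linear statistics $F_1,\dots,F_b$ of the form in (2) and any measurable $\Psi:\mathbb R^b\to[-\infty,\infty)$. The oracle returns the first maximizer of $\Psi(F_1(\pi),\dots,F_b(\pi))$. The constrained step in [4] is a query of order two.

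An *oracle learner* accesses $\Pi$ only through adaptive queries, and an *unrestricted learner* is given $\Pi$. Both may output any randomized policy $\hat\pi$. Regret means $\max_{\pi\in\Pi}V(\pi)-\mathbb E V(\hat\pi)$.

Our benchmark is the following standard form of moment penalization.

**Proposition 1 (Penalized Benchmark).** *Suppose that $\Sigma_0$ is known and some optimal policy has $C(\pi_*)\le C$, where $C\ge1$. Then an unrestricted learner achieves regret at most $\sqrt{10\,CL/n}$.*

**Remark 1 (Multi-Action Policy Learning).** If $\phi(a,z)=a\in\{e_1,\dots,e_p\}$, every function of the action is linear in $\phi$. The penalized objective behind Proposition 1 is then a single ERM query.

**Remark 2 (Linear-in-Treatment Value).** If $\phi(a,z)=a\in[-1,1]$, the penalty is quadratic in the action. For index policies $\langle\beta,z\rangle$ with sparse, bounded $\beta$, problem (2) is solved by sorting, while the penalized problem is a form of best subset selection.

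## 3 Theoretical Analysis

Our first algorithm shrinks the doubly robust correction, which bounds the variance of every policy at the cost of some bias. It then penalizes this bias. The bias penalty is convex over mixtures of policies, so ERM queries suffice to optimize it.

By the Kiefer–Wolfowitz theorem [14], for each $z$ some distribution on $\mathcal A$ has a feature second moment matrix $G(z)$ with $\sup_a\phi^TG^{-1}\phi\le p$. This matrix depends only on $\phi$, and we fix a measurable choice. Given an estimate $\hat\Sigma\succeq0$ and parameters $\lambda\in(0,1]$ and $\alpha>0$, let

$$\Sigma_\lambda=\hat\Sigma+\lambda G,\qquad T=\sqrt\lambda\,\Sigma_\lambda^{-1/2},\qquad \tilde\theta(x)=\hat\theta(z)+\Sigma_\lambda(z)^{-1}\phi(a,z)\,(y-\hat V(a,z)).$$

Let $H(v)=\max_{\|u\|_2\le2}\{\langle u,v\rangle-\frac\alpha2\|u\|_2^2\}$ be the Huber function. We apply the Frank–Wolfe method to

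$$J_n(\rho)=\mathbb E_n\big[\langle\tilde\theta(x),\phi_\rho(z)\rangle-H(T(z)\phi_\rho(z))\big].$$

> **Algorithm 1: Bias-Penalized Doubly Robust ERM**
>
> 1. Let $\rho_0$ be the point mass at the answer to any query.
> 2. For $t=0,\dots,Q-2$:
>    - Let $u_i$ be the projection of $T(z_i)\phi_{\rho_t}(z_i)/\alpha$ onto the ball of radius 2.
>    - Solve (2) with $w_i=\tilde\theta(x_i)-T(z_i)u_i$, and call the answer $\pi_t$.
>    - Set $\rho_{t+1}=\frac t{t+2}\rho_t+\frac2{t+2}\delta_{\pi_t}$.
> 3. Return $\hat\rho=\rho_{Q-1}$.

**Regret bound.** The guarantee allows an estimated logging policy. Its error enters through the product term

$$\chi=\max_{\pi\in\Pi}\big|\mathbb E[\phi_\pi^T\Sigma_\lambda^{-1}(\Sigma_0-\hat\Sigma)(\theta_0-\hat\theta)]\big|.$$

**Theorem 2 (Regret with ERM Queries).** *Suppose that $\Sigma_0\preceq2\Sigma_\lambda$ and $Q\ge2$. Then for every $\pi\in\Pi$,*

$$V(\pi)-\mathbb EV(\hat\rho)\le\alpha h^2+\frac{2\lambda C(\pi)}\alpha+14\sqrt{\frac{pL}{\lambda n}}+\frac{2pL}{\lambda n}+\frac{8p}{\alpha Q}+2\chi.$$

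Appendix A proves this theorem and the other upper bounds. Only the coverage of the comparator appears. In particular, the bound needs no lower bound on the eigenvalues of $\Sigma_0$.

**Minimax rate.** Consider all instances with feature dimension $p$, at most $M$ policies, first stage error at most $h$, and an optimal policy with $C(\pi_*)\le C$. The learner is given these parameters, $\phi$, $\hat\theta$ and the logging policy. Let $\mathcal R_{Q,b}$ be the minimax regret with $Q$ queries of order $b$.

**Theorem 3 (Minimax Oracle Regret).** *Let $n$ exceed a universal constant. Let $C\ge1$, $p\le n$, $0<h\le1$, $b\ge1$, $n^{16b}\le M\le e^n$ and $n\le Q\le M^{1/3}$. Then*

$$\frac{\varepsilon}{500}\le\mathcal R_{Q,b}\le27\,\varepsilon,\qquad \varepsilon=\min\Big\{h,\ \sqrt h\,\Big(\frac{CpL}n\Big)^{1/4}\Big\}.$$

*The upper bound uses only ERM queries. The lower bound holds with $\phi(a,z)=a\in[-1,1]^p$, a known context distribution, homoskedastic outcomes and a unique optimal policy.*

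The proof is in Appendix B. For $p=1$, the second term of $\varepsilon$ is the geometric mean of the regret $h$ of the direct method and the benchmark $\sqrt{CL/n}$. An oracle learner therefore matches the benchmark only when the direct method already does. At the customary first stage rate $h=n^{-1/4}$, its regret scales as $n^{-3/8}$ in $n$.

This is consistent with [4]. In the hard instances the exploration shrinks with $n$, and the near-optimal policies include many of large variance. The theorem shows that no reweighting of ERM removes their effect.

**Exact constants.** When exploration does not shrink, a simpler method is optimal. We now allow ERM queries that are linear in a possibly richer vector $\psi(a,z)\in[-1,1]^k$ whose coordinates span those of $\phi$. The case $\psi\propto\phi$ is (2).

Write $m(\pi)=\mathbb E[\psi(\pi(z),z)]$. Let $f_\pi(x)$ be any score linear in $\phi_\pi(z)$, such as the doubly robust one. Extend $m$ and $f$ linearly to mixtures.

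> **Algorithm 2: Tilted ERM with Validation** (parameters $R,\delta>0$)
>
> 1. Split the data into parts of sizes $n_1$ and $n_2$. Set $s=\sqrt{L/n_1}$ and $\Gamma=\frac{\delta s}k\mathbb Z^k\cap[-Rs/\delta,Rs/\delta]^k$.
> 2. For each $\gamma\in\Gamma$, let $\hat\pi_\gamma$ maximize $\mathbb E_{n_1}[f_\pi-\langle\gamma,\psi(\pi(z),z)\rangle]$.
> 3. Return the candidate $\hat\pi$ with the largest $\mathbb E_{n_2}[f_{\hat\pi_\gamma}]$.

The number of queries is at most $(1+2kR/\delta^2)^k$, which does not depend on $n$ or $M$.

**Theorem 4 (Moment-Matched Variance Bound).** *Suppose that $|f_\pi|\le B$ and $|\mathbb Ef_\pi-V(\pi)|\le\chi'$ on $\Pi$. Let*

$$W_R(\pi)=\max_\rho\Big\{\mathbb E_{\pi'\sim\rho}\operatorname{Var}(f_{\pi'}-f_\rho)-R\,\|m(\rho)-m(\pi)\|_1\Big\}.$$

*Then for every $\pi\in\Pi$,*

$$V(\pi)-\mathbb EV(\hat\pi)\le\big(\sqrt{2W_R(\pi)}+4\delta\big)s+\Big(2B+\frac{kR}\delta\Big)s^2+B\sqrt{\frac{2\log|\Gamma|}{n_2}}+2\chi'.$$

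The bound of [4] takes the worst variance among policies with nearly the same value as the optimum. Theorem 4 takes it among mixtures with nearly the same mean features. We show that this quantity is exact.

Fix continuous $\phi(a)$ and $\psi(a)$ and a logging distribution $\mu$, none of which depends on $z$ or $n$. For a distribution $q$ on $\mathcal A$, let

$$D(q)=\operatorname{tr}\big(\Sigma_0^{-1}\operatorname{Cov}_q(\phi)\big)=\mathbb E_q\ell-(\mathbb E_q\phi)^T\Sigma_0^{-1}\mathbb E_q\phi.$$

Let $\mathcal U$ be a nonempty set of distributions defined by finitely many strict inequalities on integrals of continuous functions. Examples are $\{q:\mathbb E_q\ell<C\}$ and small neighborhoods of a given distribution. Define

$$D_{\mathcal U}=\sup_{q\in\mathcal U}D(q),\qquad \bar D_{\mathcal U}=\sup\{D(r):\ \mathbb E_r\psi=\mathbb E_q\psi\text{ for some }q\in\mathcal U\}.$$

**Theorem 5 (Exact Minimax Constants).** *Consider the instances with this design, at most $M$ policies, first stage error at most $h$, and an optimal policy for which the law of $\pi_*(z)$ lies in $\mathcal U$. Suppose that $L\to\infty$ and $L=o(nh^2)$. Then:*

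1. *The minimax regret of unrestricted learners is $\big(\sqrt{2D_{\mathcal U}}+o(1)\big)\sqrt{L/n}$.*
2. *If $Q\to\infty$ and $\log Q=o(L)$, the minimax regret with $Q$ ERM queries linear in $\psi$ is $\big(\sqrt{2\bar D_{\mathcal U}}+o(1)\big)\sqrt{L/n}$.*

The proof is in Appendix C. A number of queries that grows arbitrarily slowly is thus as good as $M^{o(1)}$ queries. The theorem also explains why discrete treatments are special.

**Corollary 6 (When ERM Suffices).** *We have $\bar D_{\mathcal U}=D_{\mathcal U}$ for every $\mathcal U$ if and only if $\ell$ is an affine function of $\psi$ on $\mathcal A$. For $\psi\propto\phi$, this holds for every logging distribution with invertible $\Sigma_0$ if and only if the set $\phi(\mathcal A)$ is affinely independent.*

**Extension: All Polynomial-Time Learners.** One might hope to do better by inspecting the description of $\Pi$. Here a polynomial-time learner receives that description and the sample, and outputs a randomized circuit from contexts to actions.

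**Theorem 7 (Computational Gap).** *Suppose that one-way functions secure against polynomial-size circuits exist, and fix $\beta\in(0,1/2)$. For $n=16^j$ there are families of instances with $\phi(a,z)=a\in[-1,1]$, known logging and context distributions, and a common explicit class $\Pi$ of $\ell_1$-bounded linear policies, such that:*

1. *Problem (2) is solvable exactly in polynomial time.*
2. *$\log|\Pi|=O(n^\beta)$ and some optimal policy has $C(\pi_*)=1$. Hence regret $O(n^{-(1-\beta)/2})$ is attainable.*
3. *For every polynomial-time learner and all large $j$, some instance gives regret at least $\frac12n^{-1/4}$.*

The proof is in Appendix E. This result covers only the case $p=C=h=1$.

## 4 Application: Pricing and Polynomial Response

In the quadratic revenue model of [4], $\phi(a)=(a,a^2)$. Suppose that prices lie in $[1,2]$ and logged prices have mean $g$ and variance $\sigma^2$. Then

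$$\ell(a)=\sup_{P\text{ affine}}\frac{a^2P(a)^2}{\int t^2P(t)^2\,d\mu(t)},$$

which is within a factor 4 of $1+(a-g)^2/\sigma^2$. The latter function is affine in $\phi$. For $\mathcal U=\{q:\mathbb E_q\ell<C\}$ we obtain $\bar D_{\mathcal U}\le16C$. In this model Algorithm 2 asymptotically matches the benchmark up to a constant that does not depend on $\sigma$.

An unknown intercept changes the answer. Let $\mathcal A=[-1,1]$ and $\phi=(1,a,\dots,a^d)$ with $d\ge1$, and let $\mu$ be uniform on $[-\sigma,\sigma]$. Let the oracle optimize polynomial costs of degree $d'$, where $d\le d'\le2d$. For fixed $C>d+1$ and the same $\mathcal U$, Appendix D shows that

$$\sqrt{D_{\mathcal U}}\asymp1,\qquad\sqrt{\bar D_{\mathcal U}}\asymp\sigma^{-(d-\lfloor d'/2\rfloor)}, \tag{3}$$

uniformly in $\sigma\in(0,1]$.

For the oracle (2), the regret is therefore inflated by $\sigma^{-\lceil d/2\rceil}$. A bound through the largest variance in the class can be as large as $\sigma^{-d}$. The inflation disappears only when the oracle handles degree $2d$.

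## 5 Application: Costly Resource Allocation

With $\phi(a)=a$ and quadratic costs, [4] reduces policy learning to multi-task least squares. Take two tasks and allocations on the unit circle. The cost is then constant, and least squares is equivalent to (2).

Suppose that the second task was explored little, so that $\Sigma_0=\operatorname{diag}(1-\sigma^2,\sigma^2)$ with $\sigma^2<1/2$. Let $\mathcal U=\{q:\mathbb E_q\ell<2\}$, so that $D_{\mathcal U}\le2$. The uniform law on $\pm e_1$ belongs to $\mathcal U$ and has the same mean as the uniform law on $\pm e_2$. Hence $\bar D_{\mathcal U}=\sigma^{-2}=\max_a\ell(a)$. In the worst case, the regression reduction pays for the least explored task even when the optimal policy hardly invests in it.

## A Proofs of the Regret Upper Bounds

For at most $M$ functions with $|g|\le B$ and any $t>0$,

$$\mathbb E\max_g\Big[(\mathbb E_n-\mathbb E)g-\frac t2\operatorname{Var}(g)\Big]\le\frac L{tn}+\frac{2BL}{3n}. \tag{4}$$

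To see this, apply Bernstein's bound $\log\mathbb Ee^{s(g-\mathbb Eg)}\le s^2\operatorname{Var}(g)/(2-4Bs/3)$ with $1/s=1/t+2B/3$, and bound the maximum by a log-sum-exp.

### A.1 Proof of Proposition 1

Let $f_\pi=y\,\phi(a,z)^T\Sigma_0^{-1}\phi_\pi$. Then $\mathbb E[f_\pi\mid z]=V(\pi(z),z)$ and $\mathbb E[f_\pi^2\mid z]\le\ell(\pi(z),z)$. The learner maximizes $\mathbb E_ng_\pi$, where

$$g_\pi=f_\pi-\eta f_\pi^2-\eta\,\ell(\pi(z),z).$$

Since $e^{u-u^2}\le1+u+u^2$ for all real $u$, conditioning on $z$ and applying Hoeffding's lemma gives

$$\mathbb Ee^{\eta g_\pi}\le\mathbb Ee^{\eta V(\pi(z),z)}\le e^{\eta V(\pi)+\eta^2/2}.$$

Hence $\mathbb E\max_\pi[\mathbb E_ng_\pi-V(\pi)]\le\eta/2+L/(\eta n)$. Also $\mathbb Eg_{\pi_*}\ge V(\pi_*)-2\eta C$. The regret is at most $\frac52\eta C+L/(\eta n)$, and optimizing over $\eta$ gives the claim. ∎

### A.2 Proof of Theorem 2

Let $J$ be the population version of $J_n$. The function $H$ is convex and 2-Lipschitz, and $H(v)\le\|v\|_2^2/(2\alpha)$. Its gradient is the projection of $v/\alpha$ onto the ball of radius 2, which is $1/\alpha$-Lipschitz. From $\lambda G\preceq\Sigma_\lambda$ and $\Sigma_0\preceq2\Sigma_\lambda$ we get

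$$\|T\phi\|_2^2\le\min\{p,\ 2\lambda\ell\}. \tag{5}$$

*Bias.* Put $d=\theta_0-\hat\theta$. Then

$$\mathbb E[\tilde\theta\mid z]-\theta_0=\Sigma_\lambda^{-1}(\Sigma_0-\hat\Sigma)d-\lambda\Sigma_\lambda^{-1}Gd.$$

We have $d^TGd\le e(z)^2\le4$ and $\lambda^2\Sigma_\lambda^{-1}G\Sigma_\lambda^{-1}\preceq T^2$. So for any vector $v$,

$$|\lambda v^T\Sigma_\lambda^{-1}Gd|\le e(z)\|Tv\|_2\le\frac\alpha2e(z)^2+H(Tv).$$

Together with (5), this gives, for all $\rho$ and $\pi$,

$$V(\rho)\ge J(\rho)-\frac{\alpha h^2}2-\chi,\qquad V(\pi)\le J(\pi)+\frac{2\lambda C(\pi)}\alpha+\frac{\alpha h^2}2+\chi. \tag{6}$$

*Sampling error.* The score $f_\pi=\langle\tilde\theta,\phi_\pi\rangle$ satisfies $|f_\pi|\le3p/\lambda$ and

$$\mathbb Ef_\pi^2\le2+8\,\mathbb E[\phi_\pi^T\Sigma_\lambda^{-1}\Sigma_0\Sigma_\lambda^{-1}\phi_\pi]\le18p/\lambda.$$

By (4) and linearity in $\rho$,

$$\mathbb E\sup_\rho(\mathbb E_n-\mathbb E)f_\rho\le6\sqrt{\frac{pL}{\lambda n}}+\frac{2pL}{\lambda n}.$$

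For the penalty we use the vector contraction inequality [16]. It states that a $K$-Lipschitz function $H$ satisfies $\mathbb E\sup_v\sum_i\epsilon_iH(v_i)\le\sqrt2K\,\mathbb E\sup_v\sum_i\langle\xi_i,v_i\rangle$, where the $\epsilon_i$ and the coordinates of the $\xi_i$ are independent signs. With symmetrization and (5),

$$\mathbb E\sup_\rho(\mathbb E-\mathbb E_n)H(T\phi_\rho)\le\frac{4\sqrt2}n\,\mathbb E\max_\pi\sum_i\langle\xi_i,T(z_i)\phi_\pi(z_i)\rangle\le8\sqrt{\frac{pL}n}.$$

Since $\lambda\le1$,

$$\mathbb E\sup_\rho\,[J_n(\rho)-J(\rho)]\le14\sqrt{\frac{pL}{\lambda n}}+\frac{2pL}{\lambda n}. \tag{7}$$

*Optimization error.* After $t\ge1$ steps, Frank–Wolfe has error at most $2C_f/(t+2)$, where $C_f$ is the curvature constant [12, Theorem 1]. Here $C_f\le\alpha^{-1}\max_{\pi,\pi'}\mathbb E_n\|T(\phi_\pi-\phi_{\pi'})\|_2^2\le4p/\alpha$. Thus

$$J(\pi)=\mathbb EJ_n(\pi)\le\mathbb EJ_n(\hat\rho)+\frac{8p}{\alpha Q}.$$

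Combining this with (6) and (7) proves the theorem. ∎

### A.3 Proof of Theorem 4

Write $W=W_R(\pi)\ge0$, and consider

$$\mathbb E_{\pi'\sim\rho}\big[\operatorname{Var}(f_{\pi'}-f_c)-\langle\xi,m(\pi')-m(\pi)\rangle\big],$$

where $c$ is a mixture and $\|\xi\|_\infty\le R$. This expression is linear in $\rho$ and convex in $(c,\xi)$. Its minimum over $(c,\xi)$ is the quantity maximized in the definition of $W$. By the minimax theorem there is a nonrandom pair $(c,\xi)$ such that

$$\operatorname{Var}(f_{\pi'}-f_c)\le W+\langle\xi,m(\pi')-m(\pi)\rangle\quad\text{for all }\pi'\in\Pi. \tag{8}$$

Set $t=s\sqrt{2/(W+\delta^2)}$. Round $t\xi/2$ toward zero to get $\gamma\in\Gamma$, with $\|\gamma-t\xi/2\|_1\le\delta s$ and $\|\gamma\|_1\le kRs/(\sqrt2\delta)$. Let $\hat m$ be the empirical version of $m$. By optimality of $\hat\pi_\gamma$, the population mean of $f_\pi-f_{\hat\pi_\gamma}$ is at most

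$$(\mathbb E_{n_1}-\mathbb E)(f_{\hat\pi_\gamma}-f_c)-(\mathbb E_{n_1}-\mathbb E)(f_\pi-f_c)-\langle\gamma,\hat m(\hat\pi_\gamma)-\hat m(\pi)\rangle.$$

The middle term has expectation zero. By (4) and (8), the expectation of the whole expression is at most

$$\frac{tW}2+\frac{s^2}t+\frac{4Bs^2}3+2\delta s+\mathbb E\max_{\pi'}\langle\gamma,m(\pi')-\hat m(\pi')\rangle.$$

The first two terms sum to at most $s\sqrt{2(W+\delta^2)}$. The last is at most $\sqrt2\|\gamma\|_1s\le kRs^2/\delta$ by Hoeffding's lemma. Validation loses at most $B\sqrt{2\log|\Gamma|/n_2}$ in expectation. Passing from $\mathbb Ef$ to $V$ loses at most $2\chi'$. ∎

## B Proof of Minimax Regret Theorem 3

### B.1 Upper bound

If $\varepsilon=h$, output a maximizer of $\hat V(\cdot,z)$ at each $z$. Its regret is at most $2h$.

Otherwise, run Algorithm 1 with $\hat\Sigma=\Sigma_0$, $\lambda=\varepsilon^2/(Ch^2)\le1$, $\alpha=\varepsilon/h^2$ and $n$ queries. Then $pL/(\lambda n)=\varepsilon^2$ and $ph^2/\varepsilon^2=h\sqrt{pn/(CL)}\le n$. Theorem 2 gives regret at most $(1+2+14+2+8)\varepsilon$.

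### B.2 Two lemmas

In our oracle lower bounds, $\Pi$ consists of $M-1$ *decoys* followed by a *planted* policy $\pi_*$. The decoys are i.i.d. with a law $\mathbb U$, and are independent of $\theta_0$, $\pi_*$ and the sample $S$.

The *decoy run* is the run of the learner, with the same sample and random seed, against the oracle for the decoys alone. A *query set* is the set of policies at which the objective of some allowed query exceeds some threshold.

**Lemma 8 (Hiding).** *Fix $S$, and suppose that $\Pr(\pi_*\in B\mid S)\le\omega+K\,\mathbb U(B)$ for every query set $B$. Given $S$, the true run differs from the decoy run with probability at most $Q\omega+KQ^2/M$.*

*Proof.* Fix the seed. Let $B_t$ be the set of policies that strictly beat the answer to query $t$ of the decoy run.

Insert one more independent decoy at a uniformly random position. The longer list is i.i.d. and independent of that position. A run on this list returns at most $Q$ positions, so it returns the extra decoy with probability at most $Q/M$. If the extra decoy is never returned, this run equals the decoy run, and the extra decoy lies in no $B_t$. Hence $\mathbb E\,\mathbb U(B_t)\le Q/M$ for every $t$.

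The true run differs from the decoy run only if $\pi_*\in B_t$ for some $t$. Given $S$, the sets $B_t$ are independent of $\pi_*$. A union bound finishes the proof. ∎

Let $\varphi(t)=\frac{15}{16}(1-t^2)_+^2$, an even log-concave density on $[-1,1]$.

**Lemma 9 (Projected Density).** *Let $U$ have i.i.d. coordinates with density $\varphi$. Let $P$ be an orthogonal projection of rank between 1 and $b$, and let $f$ be the even log-concave density of $PU$ on its range. If $\|v\|_\infty\le1/4$, then*

$$f(Pv)\ge4^{-b}e^{-20\|v\|_2^2}f(0).$$

*Proof.* The density $f$ is log-concave by Prékopa's theorem on marginals. Since $\int((\sqrt\varphi)')^2=5/2$, the Hellinger affinity of $\varphi$ and its shift by $2v_i$ is at least $1-5v_i^2\ge e^{-10v_i^2}$. Affinity is multiplicative over coordinates and does not decrease under projection. Thus, with $x=Pv$,

$$e^{-10\|v\|_2^2}\le\int\sqrt{f(u)f(2x-u)}\,du.$$

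Log-concavity gives $\sqrt{f(u)f(2x-u)}\le f(x)$. By Cauchy–Schwarz, the integral is therefore at most

$$f(x)^{1/2}\int\big(f(u)f(2x-u)\big)^{1/4}du\le f(x)^{1/2}\int f^{1/2}.$$

Finally, $\sqrt{f(0)f(u)}\le f(u/2)$ gives $\int f^{1/2}\le2^bf(0)^{-1/2}$. ∎

### B.3 Lower bound

*Construction.* Set

$$c=\frac1{250},\qquad\Delta=\frac{c\,\varepsilon}h\in[cn^{-1/4},c],\qquad\sigma=\frac{2\Delta}{\sqrt C},\qquad\eta=\frac\Delta{\sqrt p},\qquad N=n^3.$$

Contexts are uniform on $\{1,\dots,N\}$, so a policy is a vector in $[-1,1]^{Np}$. Logged actions are uniform on $\{-\sigma,\sigma\}^p$, so $\Sigma_0=\sigma^2I$.

Draw $\zeta(z)$ independently and uniformly from $\{\pm e_1,\dots,\pm e_p\}$. Set $\theta_0=h\zeta$ and $\hat\theta=0$. Outcomes are $\pm1$ with mean $\langle\theta_0(z),a\rangle$. The first stage error is $h$, all values lie in $[-h,h]$, and the noise variance is the constant $1-h^2\sigma^2$.

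Let $\mathbb U$ be the product law with coordinate density $\varphi$. Set $\pi_*=\Delta\zeta+\eta U'$, with an independent $U'\sim\mathbb U$. Then $\|\pi_*(z)\|_2\le2\Delta$, so $C(\pi_*)\le C$.

The planted policy has expected value $h\Delta$, and each decoy has expected value zero. By Hoeffding's inequality, $\pi_*$ is the unique optimum except with probability $Me^{-N\Delta^2/8}\le1/n$.

*The posterior.* The sampled contexts are distinct except with probability $1/n$. Fix such a sample $S$. Given $S$, the vectors $\pi_*(z)$ are independent, and they have mean zero at unsampled contexts. Bayes' rule gives $\mathbb E[\zeta(z_i)\mid S]=hy_ia_i/p$. Hence $\bar\pi=\mathbb E[\pi_*\mid S]$ satisfies

$$\|\bar\pi\|_2=\Delta h\sigma\sqrt{\frac np}=2c^2\,\frac{\varepsilon^2}h\sqrt{\frac n{Cp}}\le2c\sqrt L. \tag{9}$$

*Location of the projection.* Let $\mathcal K=\{v:\|v\|_\infty\le1,\ \|v\|_2\le\sqrt L\}$. Its support function is the norm

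$$\|w\|_*=\min_{w=w'+w''}\big(\|w'\|_1+\sqrt L\,\|w''\|_2\big).$$

Fix $w$ and a minimizing decomposition. We always have $\langle w',\pi_*\rangle\le2c\|w'\|_1$. By Hoeffding's inequality, $\langle w'',\pi_*-\bar\pi\rangle\le4c\sqrt L\|w''\|_2$ except with probability $M^{-2}$. On that event, (9) gives $\langle w,\pi_*\rangle\le6c\|w\|_*$.

A query set has the form $B=\{\pi:P\pi\in B'\}$, where $P$ is an orthogonal projection of rank at most $b$. The case of rank zero is trivial. On the range of $P$, the norm $\|\cdot\|_*$ is the support function of $P\mathcal K$, and its unit sphere has a $1/2$-net of size at most $5^b$. Applying the previous bound on this net gives

$$\Pr(P\pi_*\notin12c\,P\mathcal K\mid S)\le5^bM^{-2}\le M^{-1}.$$

*Comparison of densities.* We have $12c\le1/4$ and $20(12c)^2\le1/16$. By Lemma 9, $f\ge4^{-b}M^{-1/16}f(0)$ on $12c\,P\mathcal K$.

Because of the independent summand $\eta U'$, the conditional density of $P\pi_*$ is everywhere at most $\eta^{-b}f(0)$. For large $n$ we have $\eta\ge cn^{-3/4}\ge4/n$, so $(4/\eta)^b\le n^b\le M^{1/16}$. Therefore

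$$\Pr(\pi_*\in B\mid S)\le M^{-1}+M^{1/8}\,\mathbb U(B).$$

By Lemma 8, the true run and the decoy run differ with probability at most $2M^{-5/24}\le1/n$.

*Conclusion.* Given $S$, the output of the decoy run is independent of $\zeta$ at unsampled contexts. Its expected value is thus at most $hn/N$, and so $\mathbb EV(\hat\pi)\le O(h/n)$. Discarding the instances in which $\pi_*$ is not the unique optimum costs another $O(h/n)$. Some remaining instance has regret at least $h\Delta-O(h/n)\ge c\varepsilon/2$. ∎

## C Proof of Theorem 5

### C.1 Upper bounds

Use $f_\pi=y\,\phi(a)^T\Sigma_0^{-1}\phi_\pi(z)$, which is unbiased and bounded by $\max_a\ell(a)$. Let $r$ be the law of the action taken by a mixture $\rho$, and let $\bar f=y\,\phi(a)^T\Sigma_0^{-1}\mathbb E_r\phi$. Then

$$\mathbb E_{\pi'\sim\rho}\operatorname{Var}(f_{\pi'}-f_\rho)\le\mathbb E_{\pi'\sim\rho}\mathbb E(f_{\pi'}-\bar f)^2\le D(r).$$

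Let $\bar{\mathcal U}$ be defined by the non-strict versions of the inequalities defining $\mathcal U$. Uniformly over instances,

$$W_R(\pi_*)\le\max_{q\in\bar{\mathcal U},\,r}\big\{D(r)-R\|\mathbb E_r\psi-\mathbb E_q\psi\|_1\big\}.$$

By weak compactness and continuity, as $R\to\infty$ the right side decreases to the maximum of $D(r)$ over pairs with equal $\psi$-means. This maximum is $\bar D_{\mathcal U}$, because we can mix both $q$ and $r$ with a small amount of one element of $\mathcal U$.

Apply Theorem 4 with $n_2=\lceil n/\sqrt L\rceil$ and fixed $R$ and $\delta$. Letting $R\to\infty$ and $\delta\to0$ afterwards proves the upper bound in part 2.

An unrestricted learner can append a multiple of $\ell$ to $\psi$. Equal means then imply $D(r)=D(q)$, which proves the upper bound in part 1.

### C.2 A common construction

Take $q\in\mathcal U$ and $r$ with $\mathbb E_r\psi=\mathbb E_q\psi$. For part 1, take $r=q$.

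By Carathéodory's theorem we may assume that both have finite support, while preserving the means of $\psi$, $\ell$ and the functions defining $\mathcal U$. After mixing each with a small amount of the other, they have the same support $A$. We may assume that $D:=D(r)>0$, since $\theta_0=0$ gives the lower bound zero.

Fix $\delta\in(0,1)$ and set

$$\tau=\sqrt{\frac{2(1-\delta)L}{nD}},\qquad\kappa=\frac h{\max_a\|\phi(a)\|_1},\qquad\tilde\phi(a)=\Sigma_0^{-1}(\phi(a)-\mathbb E_r\phi).$$

Contexts are uniform on $N=n^3$ points. Let $\theta_0=\kappa\zeta$, where the $\zeta(z)$ are i.i.d. uniform on $\{\pm1\}^p$. Let $\hat\theta=0$ and $y\in\{\pm1\}$. Decoys have law $\mathbb U=r^{\otimes N}$. Given $\zeta$, draw the planted actions independently with

$$\Pr(\pi_*(z)=a\mid\zeta)=q(a)+\frac\tau\kappa\,r(a)\langle\tilde\phi(a),\zeta(z)\rangle.$$

This is a probability distribution for large $n$, because $\tau/\kappa\to0$.

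The marginal law of $\pi_*(z)$ is $q$, and $\mathbb EV(\pi_*)=\tau\,\mathbb E_r\langle\tilde\phi,\phi\rangle=\tau D$. By Hoeffding's inequality, with probability at least $1-1/n$ the policy $\pi_*$ is optimal and its action law lies in $\mathcal U$. Since $\tau D=\sqrt{2(1-\delta)DL/n}$, it suffices to prove that

$$\mathbb EV(\hat\pi)\le o(\tau). \tag{10}$$

At an unsampled context,

$$\mathbb E[\theta_0(z)\mid S,\pi_*]=\tau\,\frac{r(\pi_*(z))}{q(\pi_*(z))}\,\tilde\phi(\pi_*(z)). \tag{11}$$

Condition on the sample, the seed, the list $\Pi$ and the position of $\pi_*$. By (11), the conditional expected value of any learner's output is $O(\tau)$ in absolute value. Hence events of probability $o(1)$ that are determined by these variables may be ignored in (10).

If the sampled contexts are distinct, then $\mathbb E[\zeta(z_i)\mid S]=\kappa y_i\phi(a_i)$. Given $S$, the planted actions are then independent with laws $s_z=q+g_zr$, where

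$$g_{z_i}(a)=\tau y_i\langle\tilde\phi(a),\phi(a_i)\rangle,$$

and $g_z=0$ at unsampled contexts. We have $\mathbb E_rg_z=0$, $\|g_z\|_\infty=O(\tau)$ and $\mathbb E\,\mathbb E_rg_{z_i}^2=\tau^2D$. By the law of large numbers, we may restrict attention to samples with distinct contexts and

$$\frac12\sum_z\mathbb E_rg_z^2\le(1-\delta/2)L. \tag{12}$$

### C.3 Oracle learners

Let $\omega=e^{-\sqrt L}/Q$, so that $\log(1/\omega)=o(L)$.

**Lemma 10.** *For large $n$, uniformly over these samples, the following holds. Let $F(\pi)=\sum_z\langle w_z,\psi(\pi(z))\rangle$ and $B=\{F>t\}$. If $\Pr(\pi_*\in B\mid S)>\omega$, then $\mathbb U(B)\ge M^{-1+\delta/4}$.*

*Proof.* Let $s_z'$ be the marginals of $\bigotimes_zs_z$ conditioned on $B$. Relative entropy with respect to a product measure is superadditive, so $\sum_z\mathrm{KL}(s_z'\|s_z)\le\log(1/\omega)$.

Put $u_z=(s'_z-s_z)/r$. Pinsker's inequality gives $\sum_z\|u_z\|_\infty^2=o(L)$. Hence there are $\eta_n\to0$ and a set $Z_0$ of $o(L)$ contexts, outside which $\|u_z\|_\infty\le\eta_n$.

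Define a product law $\mathbb U'=\bigotimes_zr_z'$ as follows.

- For $z\in Z_0$, let $r'_z$ be a point mass at a maximizer of $\langle w_z,\psi\rangle$ on $A$.
- For $z\notin Z_0$, let $r'_z=(1+g_z+u_z)r$.

Since $\mathbb E_r\psi=\mathbb E_q\psi$, in the second case $r'_z$ has the same $\psi$-mean as $s'_z$. Therefore $\mathbb E_{\mathbb U'}F\ge\mathbb E[F(\pi_*)\mid S,\pi_*\in B]>t$.

Let $Y=F-\mathbb E_{\mathbb U'}F$ under $\mathbb U'$. Every atom of every $r'_z$ has mass at least $r_{\min}/2$, where $r_{\min}=\min_Ar$. So $\mathbb EY^4\le(3+2/r_{\min})(\mathbb EY^2)^2$. If $Y$ is not identically zero, Hölder's inequality and Cauchy–Schwarz give

$$\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\le\mathbb E|Y|=2\,\mathbb EY_+\le2\sqrt{\mathbb EY^2\,\Pr(Y\ge0)}.$$

In either case $\mathbb U'(B)\ge\Pr(Y\ge0)\ge c_1$, where $c_1>0$ depends only on $r$.

Let $\Lambda=\log(d\mathbb U'/d\mathbb U)$. Under $\mathbb U'$ it has variance $O(L)$. By (12), its mean is at most

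$$|Z_0|\log\frac1{r_{\min}}+\frac{1+o(1)}2\sum_z\mathbb E_r(g_z+u_z)^2\le(1-\delta/2+o(1))L.$$

By Chebyshev's inequality, $\mathbb U'(B\cap\{\Lambda\le(1-\delta/3)L\})\ge c_1/2$. Changing measure gives $\mathbb U(B)\ge\frac{c_1}2M^{-1+\delta/3}\ge M^{-1+\delta/4}$. ∎

Lemma 8 now applies with $K=M^{1-\delta/4}$. The true run differs from the decoy run with probability at most $e^{-\sqrt L}+Q^2M^{-\delta/4}=o(1)$. The output of the decoy run has expected value at most $n/N$. This proves (10), and hence part 2.

### C.4 Unrestricted learners

Here $r=q$. Put $\pi_*$ at a uniformly random position $I$ of the list $\pi_1,\dots,\pi_M$. Given the sample and the list, the posterior probability of $I=j$ is

$$P_j=\frac{X_j}{\sum_lX_l},\qquad X_j=\prod_i\big(1+g_{z_i}(\pi_j(z_i))\big).$$

By (11), the posterior mean of $\theta_0(z)$ at an unsampled context is $\tau\sum_jP_j\tilde\phi(\pi_j(z))$. Given $S$, the vectors $\tilde\phi(\pi_j(z))$ are i.i.d., centered, bounded and independent of $(P_j)$. Hence

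$$\mathbb E[V(\hat\pi)\mid S]\le O(\tau)\,\mathbb E\Big[\sum_jP_j^2\,\Big|\,S\Big]^{1/2}+\frac nN=O(\tau)\,\mathbb E[P_I\mid S]^{1/2}+\frac nN.$$

By (12), $\log X_I$ has conditional mean at most $(1-\delta/2+o(1))L$ and variance $O(L)$. So $X_I\le M^{1-\delta/3}$ with probability $1-o(1)$.

By a change of measure, for each decoy the variable $X_j1\{X_j\le M^{1-\delta/3}\}$ has mean $1-o(1)$ and second moment at most $M^{1-\delta/3}$. Chebyshev's inequality gives $\sum_lX_l\ge M/2$ with probability $1-o(1)$. Thus $\mathbb E[P_I\mid S]=o(1)$. This proves (10), and hence part 1. ∎

## D Proofs of Corollary 6 and Equation (3)

*Proof of Corollary 6.* If $\ell$ is affine in $\psi$, equal $\psi$-means imply $D(r)=D(q)$.

Otherwise, some finitely supported signed measure annihilates $1$ and $\psi$ and gives $\ell$ a positive integral. Its normalized positive and negative parts $r$ and $q$ have equal $\psi$-means, and $D(r)>D(q)$. A small neighborhood $\mathcal U$ of $q$, defined by the means of $\phi$ and $\ell$, has $\bar D_{\mathcal U}>D_{\mathcal U}$.

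If $\phi(\mathcal A)$ is affinely independent, every function on it is affine. Conversely, suppose that $\ell$ is affine in $\phi$ for every admissible $\mu$. Let $v=\Sigma_0^{-1/2}\phi$. Differentiating $\ell$ along $(1-t)\mu+t\delta_{a'}$ at $t=0$ shows that $a\mapsto\langle v(a),v(a')\rangle^2$ is affine in $\phi$ for each $a'$.

So $a\mapsto v(a)^TXv(a)$ is affine in $\phi$ for every $X$ in the span of the matrices $v(a')v(a')^T$. It vanishes for $X$ orthogonal to that span. Hence all quadratics in $\phi$, and by induction all polynomials, are affine on $\phi(\mathcal A)$. Polynomials interpolate arbitrary values on finite sets, so $\phi(\mathcal A)$ is affinely independent. ∎

*Proof of (3).* Let $P_i$ be the Legendre polynomials and let $j=\lfloor d'/2\rfloor$. Then

$$\ell(a)=\sum_{i\le d}(2i+1)P_i(a/\sigma)^2\asymp1+|a/\sigma|^{2d}.$$

Since $\mu\in\mathcal U$ and $D(\mu)=d$, we have $d\le D_{\mathcal U}\le C$.

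If $r$ matches some $q\in\mathcal U$ up to degree $d'$, then $\mathbb E_ra^{2d}\le\mathbb E_ra^{2j}=\mathbb E_qa^{2j}=O(\sigma^{2j})$. So $D(r)=O(\sigma^{2j-2d})$.

For the lower bound, let $\omega=c\sigma^{2j}$ and

$$g(a)=\omega\sum_{i\le d',\ i\text{ even}}(2i+1)P_i(1/\sigma)P_i(a/\sigma),\qquad r=(1-g)\mu+\frac\omega2(\delta_{-1}+\delta_1).$$

If $c=c(d)$ is small, then $|g|\le1$ on $[-\sigma,\sigma]$. By orthogonality, $r$ is a probability measure with the same moments as $\mu$ up to degree $d'$. Finally,

$$D(r)=\mathbb E_r[\ell-1]\ge\omega(\ell(1)-1)\gtrsim\sigma^{2j-2d}.\qquad∎$$

## E Proof of Theorem 7

Let $K=\sqrt n$. Contexts are uniform on $\{\pm1\}^{K\times n^2}$, and logged actions are uniform on $\pm K^{-1/2}$. For $u\in\{1,\dots,n^2\}^K$, define

$$\pi_u(z)=\frac1K\sum_{i=1}^Kz_{i,u_i},\qquad\theta_u(z)=\operatorname{sign}\pi_u(z),$$

with $\operatorname{sign}0=0$. Instance $u$ has $\hat\theta=0$ and outcomes $\pm1$ with mean $a\,\theta_u(z)$. Denote its value by $V_u$.

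One-way functions give pseudorandom generators of any polynomial stretch [10]. Let $\mathsf G$ be such a generator, mapping seeds of $\lceil n^\beta\rceil$ bits to indices $u$. Let $\Pi$ consist of all signed coordinates $\pm z_{i,l}$, followed by all policies $\pi_{\mathsf G(s)}$. The family consists of the instances $u=\mathsf G(s)$.

*Claims 1 and 2.* Every policy is a convex combination of signed coordinates. So (2) is solved by checking the $2Kn^2$ signed coordinates.

By symmetry, $z_{i,l}$ has value $V_u(\pi_u)$ if $l=u_i$, and it has value zero otherwise. Hence $\pi_u$ is optimal. Also $C(\pi_u)=K\,\mathbb E\pi_u^2=1$. Since $\mathbb E\pi_u^4\le3/K^2$, Hölder's inequality gives

$$V_u(\pi_u)=\mathbb E|\pi_u|\ge(3K)^{-1/2}=n^{-1/4}/\sqrt3.$$

*Claim 3 for uniform $u$.* Relative to the law $\mathbb P_0$ with $\theta_0=0$, the sample has density $X_u=\prod_i(1+y_ia_i\theta_u(z_i))$. Let $u'$ be an independent copy of $u$, and put $\varrho=\mathbb E_z[\theta_u\theta_{u'}]$. Actions are bounded by one, so for any learner Cauchy–Schwarz gives

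$$\big(\mathbb EV_u(\hat\pi)\big)^2\le\mathbb E_0\mathbb E_z\big(\mathbb E_u[X_u\theta_u(z)]\big)^2=\mathbb E_{u,u'}\big[\varrho\,(1+\varrho/K)^n\big].$$

Suppose that $u$ and $u'$ agree in $t$ positions. Then $\varrho$ is the Fourier weight of the majority function on the subsets of these positions. Majority is symmetric and has mean zero, and a nonempty set lies in a random $t$-set with probability at most $t/K$. Thus $0\le\varrho\le t/K$ and $(1+\varrho/K)^n\le e^t$.

Agreement in $t$ positions has probability at most $(K/n^2)^t$. The right side above is therefore at most $\sum_{t\ge1}(eK/n^2)^t=O(n^{-3/2})$. So $\mathbb EV_u(\hat\pi)=O(n^{-3/4})$.

*Claim 3 for pseudorandom $u$.* Consider the following test on input $u$. It simulates a sample from instance $u$ and runs the learner. It then draws a fresh context $z$ and an action $a'$ from $\hat\pi(z)$, and accepts with probability $(1+a'\theta_u(z))/2$.

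This test has polynomial size, and it accepts with probability $(1+\mathbb EV_u(\hat\pi))/2$. Replacing a uniform $u$ by $\mathsf G(s)$ therefore changes the learner's expected value by a negligible amount. For some seed, the regret is at least $n^{-1/4}/\sqrt3-O(n^{-3/4})\ge\frac12n^{-1/4}$. ∎
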